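# A Short Proof of the Simulation-Guided Fine-Tuning Bound via a Constant Reward Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-Guided Fine-Tuning (SGFT) plans $H$ steps ahead in a learned model and scores the final state with a value function trained in simulation. Yin et al. (2025) show that if this value function is improvable and $\epsilon$-accurate, and the model is $\alpha$-accurate, then the resulting policy loses $O\big(\frac{\gamma}{1-\gamma}\alpha H+\gamma^H\epsilon\big)$ in return. Their proof uses four lemmas, one of which imports a multi-step simulation lemma. We give a direct proof that needs no lemmas. Adding a suitable constant to the planner's rewards changes none of its decisions, but makes its values increase with the horizon. The classical argument for exact models then applies to the learned one. The proof works for every $H$, has explicit constants, and saves a factor of $H$ in the model-error estimate.

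## 1 Introduction

Short-horizon planning offers a way to combine cheap simulation with scarce real data. The simulator supplies a value function $V_{sim}$ for the distant future, and a model fitted to real transitions handles the next few steps. Both are inaccurate, so a guarantee must account for two errors at once.

The main theorem of Yin et al. (2025) does this when $V_{sim}$ is *improvable*, meaning that a Bellman backup under the real dynamics never lowers it. With an exact model, the conclusion follows from a classical monotonicity argument. The obstacle is that the planner uses the learned dynamics, under which $V_{sim}$ need not be improvable. The existing proof therefore first compares $H$-step returns in the model and in reality, and deduces that the planner nearly solves the real $H$-step problem. Only then does it use monotonicity.

This leads us to ask: *can monotonicity be applied directly to the values the planner computes?* It can, once the planner is paid a constant bonus equal to the one-step model error. The bonus exists only in the analysis. Our contributions are:

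1. A self-contained proof of the theorem of Yin et al. that uses model accuracy in a single one-step inequality.
2. An explicit bound, valid for all horizons, each of whose two terms is attained in an example.

## 2 Related Work

**Planning with Inexact Models.** Bhardwaj et al. (2021) and Sikchi et al. (2021) bound the loss of lookahead policies by following model error along $H$-step trajectories, in the manner of the simulation lemma of Kearns and Singh (2002). They do not assume improvability, and their value-error term has an extra factor $1/(1-\gamma^H)$. Moldenhauer et al. (2026) obtain horizon-uniform bounds under model mismatch for deterministic systems with quadratic costs, building on the relaxed dynamic programming of Grüne and Rantzer (2008). Their hypotheses differ from those used here.

**Improvable Value Functions.** The term is due to Cheng et al. (2021). The monotonicity argument behind it is classical; see Bertsekas (2019, Section 5.1). For an exact model, the theorem follows from Lemma 1 and Proposition 2 of Efroni et al. (2019), and we claim nothing new in that case. For an inexact model, the shortest route we know from earlier work keeps the plan of Yin et al. but uses operator notation. It has three stages: prove a simulation lemma, apply it twice to show that the policy is nearly greedy in reality, and run the monotonicity argument with an error term. Our proof replaces the first two stages by a one-step inequality.

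**Bonuses and Constant Shifts.** Adding a bonus so that model backups dominate real ones is the standard optimism argument in exploration (Strehl and Littman, 2008; Azar et al., 2017). Efroni et al. (2019) restore monotonicity by subtracting constants from value functions, using the fact that greedy policies are unaffected. Sidford et al. (2018) shift estimated backups downward and design their algorithm to keep the iterates monotone. Our proof draws on all three ideas. What we add is the observation that one upward shift gives both optimism and monotonicity for the unmodified SGFT planner.

## 3 Preliminaries

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, dynamics $p_{real}$, reward $r(s)$ and discount $\gamma\in[0,1)$. Write $V^\pi_{real}$ for the discounted return of a policy $\pi$ and $V^*_{real}$ for the optimal return. We are given a learned transition kernel $\hat p$ and a function $V_{sim}:\mathcal S\to\mathbb R$.

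Let $\operatorname{sp}(f)=\sup f-\inf f$. As in Lemmas 1 and 2 of Yin et al., the quantities $\Delta r=\operatorname{sp}(r)$ and $\Delta V=\operatorname{sp}(V_{sim})$ are finite. They are the problem-dependent constants hidden in their $O(\cdot)$.

For bounded $f$, the real Bellman operators are

$$
Tf(s)=r(s)+\gamma\sup_a \mathbb E_{s'\sim p_{real}(\cdot|s,a)}f(s'),\qquad
T^\pi f(s)=r(s)+\gamma\,\mathbb E_{a\sim\pi(\cdot|s)}\mathbb E_{s'\sim p_{real}(\cdot|s,a)}f(s').
$$

Define $\hat T$ and $\hat T^\pi$ in the same way using $\hat p$. Inequalities between functions are pointwise. Directly from the definitions, each of these four operators $L$ satisfies

$$
f\le g\ \Longrightarrow\ Lf\le Lg,\qquad\quad L(f+c)=Lf+\gamma c\quad(c\in\mathbb R). \tag{1}
$$

The only outside facts we use are the Bellman equations (Puterman, 1994, Chapters 4 and 6). These say that $TV^*_{real}=V^*_{real}$, that $T^\pi V^\pi_{real}=V^\pi_{real}$ for stationary $\pi$, and that $\hat T^kf$ is the optimal $k$-step return in the model with terminal reward $f$. On uncountable spaces we adopt the usual measurability conventions (Bertsekas and Shreve, 1978).

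## 4 Simulation-Guided Fine-Tuning

SGFT uses the shaped reward $\bar r(s,s')=r(s)+\gamma V_{sim}(s')-V_{sim}(s)$. From the current state $s_0$, it maximizes

$$
\mathbb E_{\hat p}\Big[\sum_{t=0}^{H-1}\gamma^t\bar r(s_t,s_{t+1})\Big]
=\mathbb E_{\hat p}\Big[\sum_{t=0}^{H-1}\gamma^tr(s_t)+\gamma^HV_{sim}(s_H)\Big]-V_{sim}(s_0)
$$

over time-dependent policies. It then takes the first action and plans again. The last term does not depend on the plan, so the resulting policy $\pi=\hat\pi^*_H$ is characterized by

$$
\hat T^{\pi}\,\hat T^{H-1}V_{sim}=\hat T^HV_{sim}. \tag{2}
$$

Ties may be broken arbitrarily. The model-free case is $\hat p=p_{real}$.

**Connection to the Original Notation.** Condition (2) says that $\pi$ maximizes $\hat Q^*_H(s,\pi)=\mathbb E_{\hat p}[\bar r(s,s')+\gamma\hat V^*_{H-1}(s')]$, where $\hat V_k^*=\hat T^kV_{sim}-V_{sim}$. This is the form of $Q^*_H$ used in the proof of Yin et al., and it matches their description of $\hat\pi_H^*$ as a model predictive controller. The display in their Section 4.1 has $r$ and $V^*_H$ in place of $\bar r$ and $V^*_{H-1}$, which we read as a misprint.

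## 5 Theoretical Analysis

**Definition 1** (Cheng et al., 2021; Yin et al., 2025). The function $V_{sim}$ is *improvable* if $V_{sim}\le TV_{sim}$.

A small example shows how model error destroys this property and how to repair it.

**Pedagogical Example.** Let $\mathcal S=\{0,1\}$, $r(s)=s$, $0<\gamma<1$ and $0<\alpha\le1$. From either state, action $a\in\{+1,-1\}$ leads to state $1$ with probability $(1+a\alpha)/2$. The model predicts probability $1/2$ for both actions, so its $\ell_1$ error is $\alpha$. Suppose the simulator is perfect:

$$
V_{sim}(s)=V^*_{real}(s)=s+\frac{\gamma(1+\alpha)}{2(1-\gamma)}.
$$

Then $TV_{sim}=V_{sim}$, whereas $\hat TV_{sim}=V_{sim}-\gamma\alpha/2$. So $V_{sim}$ is improvable in reality but not in the model. Paying the planner an extra $\gamma\alpha/2$ per step restores improvability and leaves its ranking of plans unchanged.

**Key Insight.** The same repair works in general. Choose a bonus $b$ that covers the model's error in one backup. A model backup plus $b$ then exceeds the real backup by an amount between $0$ and $2b$. The lower bound passes improvability to the planner. The upper bound means that the planner overestimates by at most $2b$ per step.

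**Main Theoretical Result.** Theorem 1 of Yin et al. bounds the loss by $O\big(\frac{\gamma}{1-\gamma}\alpha H+\gamma^H\epsilon\big)$ for sufficiently small $H$. The following statement contains it.

**Theorem 1.** *Suppose that $V_{sim}$ is improvable, that $|V_{sim}(s)-V^*_{real}(s)|\le\epsilon$ for all $s$, and that $\|\hat p(\cdot|s,a)-p_{real}(\cdot|s,a)\|_1\le\alpha$ for all $(s,a)$. Let $H\ge1$ and $D=\max_{0\le k<H}\operatorname{sp}(\hat T^kV_{sim})$. Then for every $s$,*

$$
V^*_{real}(s)-V^{\hat\pi^*_H}_{real}(s)\ \le\ \frac{\gamma}{1-\gamma}\,\alpha D+\gamma^H\epsilon, \tag{3}
$$

*and $D\le H\max\{\Delta r,\Delta V\}$.*

The proof is in Appendix A.

**Comparison of Constants.** The proof shows that $\operatorname{sp}(\hat T^kV_{sim})\le d_k:=\frac{1-\gamma^k}{1-\gamma}\Delta r+\gamma^k\Delta V$. In SGFT, $V_{sim}$ is a discounted return for the reward $r$, so $\Delta V\le\Delta r/(1-\gamma)$. Hence $d_k$ is nondecreasing and $D\le d_{H-1}$.

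Tracking the constants through the argument of Yin et al. gives (3) with $Hd_{H-1}$ in place of $D$, so we save a factor of $H$. In this comparison we have corrected the term $\gamma^H\Delta V$ inside the parentheses of their Lemma 1 to $\gamma^{H-1}\Delta V$. The corrected exponent agrees with Theorem 3.1 of Bhardwaj et al. (2021), and the first example below shows that it is needed when $H=1$.

**Sharpness.** In the pedagogical example, $\epsilon=0$ and $D=1$ for every $H$, and all policies satisfy (2). The policy that always plays $-1$ loses exactly $\gamma\alpha/(1-\gamma)$, which attains the first term of (3).

For the second term, take an exact model on the states $0,1,\dots,H+1$, with actions that stay in place or advance by one. The last state is absorbing and has reward $1-\gamma$, and all other rewards are zero. Let $V_{sim}$ be the value of always staying, which is the indicator of the last state. It is improvable, and we may take $\epsilon=\gamma$. Every $H$-step plan from state $0$ scores zero, so the planner may stay there forever. It then loses $\gamma^{H+1}=\gamma^H\epsilon$.

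## 6 Limitations and Future Work

Like the original theorem, our result assumes that improvability and both error bounds hold at every state. It concerns the policy defined by the planning objective and does not bound the data needed to learn the model. It would be useful to require accuracy only on the states that are visited. A state-dependent bonus would change the planner's actions, so that extension needs a further idea.

## A Proofs

**Notation Recap.** The operators $T,T^\pi$ use the real dynamics, and $\hat T,\hat T^\pi$ use the model. All four satisfy (1), which we use throughout. We abbreviate $\pi=\hat\pi^*_H$, $V^*=V^*_{real}$ and $V^\pi=V^\pi_{real}$.

**Proof of Theorem 1.** Put $b=\gamma\alpha D/2$ and define

$$
U_0=V_{sim},\qquad U_{k+1}=\hat TU_k+b .
$$

Each $U_k$ equals $\hat T^kV_{sim}$ plus a constant, so (2) gives $U_H=\hat T^\pi U_{H-1}+b$.

For $k<H$, the function $U_k$ lies within $D/2$ of a constant, and constants integrate to zero against $\hat p-p_{real}$. Thus $\gamma\,|\mathbb E_{\hat p}U_k-\mathbb E_{p_{real}}U_k|\le\gamma\alpha D/2=b$ at every $(s,a)$, and therefore

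$$
TU_k\le U_{k+1}\quad(0\le k<H),\qquad\qquad U_H\le T^\pi U_{H-1}+2b. \tag{4}
$$

*Comparing $V^*$ with $U_H$.* We have $V^*\le U_0+\epsilon$. If $V^*\le U_k+\gamma^k\epsilon$ with $k<H$, then applying $T$ and using (4) gives $V^*\le U_{k+1}+\gamma^{k+1}\epsilon$. Hence

$$
V^*\le U_H+\gamma^H\epsilon. \tag{5}
$$

*Comparing $U_H$ with $V^\pi$.* Improvability and (4) give $U_0\le TU_0\le U_1$. Applying the monotone map $f\mapsto\hat Tf+b$ a total of $H-1$ times gives $U_{H-1}\le U_H$. Let $m=\sup(U_H-V^\pi)$, which is finite. Then $U_{H-1}\le V^\pi+m$, so by (4),

$$
U_H\le T^\pi(V^\pi+m)+2b=V^\pi+\gamma m+2b.
$$

Thus $m\le\gamma m+2b$, that is, $m\le\gamma\alpha D/(1-\gamma)$. Together with (5), this proves (3).

Finally, $\hat Tf-r$ takes values in $[\gamma\inf f,\gamma\sup f]$, so $\operatorname{sp}(\hat Tf)\le\Delta r+\gamma\operatorname{sp}(f)$. Iterating gives $D\le(H-1)\Delta r+\Delta V\le H\max\{\Delta r,\Delta V\}$. $\blacksquare$

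**Remark (Inexact Planning).** Suppose the left side of (2) falls short of the right side by at most $\delta$, for instance because the supremum over actions is not attained. Then $2b$ becomes $2b+\delta$ in (4), and the same proof gives (3) with the additional term $\delta/(1-\gamma)$.
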